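\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbD}{\mathbb D}
\newcommand{\bbE}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Kernel Methods for Learning Maps between Spaces of Operators:\\ Optimal Rates at Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Many maps in scientific machine learning act on operators rather than on functions. A PDE solver, for instance, turns a nonlinearity into a solution operator. We develop an approximation theory for such maps, for maps acting on them, and so on to every finite order. Under Lipschitz assumptions alone, each order costs one more exponential. We prove that analyticity collapses this tower. For analytic maps of any order, on inputs with a margin of analyticity, $\exp(\Theta(\log^2(1/\eps)))$ evaluations or random samples are necessary and sufficient for accuracy $\eps$. When the domains of analyticity are balls, the optimal error from $N$ samples is $\exp(-(2+o(1))\sqrt{a\kappa\log N})$. Here $\kappa$ measures the margin and $a$ is the approximation exponent of the roughest Sobolev space in the input. Neither the order nor the number of inputs appears. Ridge regression with a fixed RBF or Mat\'ern kernel attains this rate, up to the constant in the exponent, for every input distribution. No kernel method attains an algebraic rate, even for solution maps of fixed-point equations, but algebraic rates hold at every order if the inputs are smoothing. These results answer a question of Weihs, Liao, Sun and Schaeffer.
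\end{abstract}

\section{Introduction}

Operator learning approximates maps between function spaces. A growing number of tasks involve maps whose inputs or outputs are themselves operators. The basic example, and the target of PDE foundation models, is the map from an equation to its solver:
\begin{equation}\label{eq:flow}
F\longmapsto\bigl(u_0\mapsto u(t_*)\bigr),\qquad \partial_tu=\mathcal Au+F(u),\quad u(0)=u_0 .
\end{equation}
In-context learners \cite{ICON} and neural inverse operators \cite{NIO} also take an operator as input, and they see it only through its values on finitely many probe functions. We say that functions have \emph{order} $0$, operators have order $1$, maps acting on operators have order $2$, and so on.

Weihs, Liao, Sun and Schaeffer \cite{WLSS} analyze kernel encoder--decoder methods for maps between products of Sobolev spaces, and show that the least regular factor determines the reconstruction error. Their estimates rest on Sobolev sampling inequalities, so they reach a space of operators only when it can be identified with a function space, as for integral operators. They ask for an approximation theory of maps between general spaces of operators. They also ask for a joint bound in the numbers of samples and sensors, and for a treatment of infinite-dimensional observation spaces.

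There are two obstacles. First, a Lipschitz operator needs exponentially many evaluations, and repeating this at each order gives a tower of exponentials. Second, the usual remedy is holomorphy in a norm for which the inputs form a compact set, and this is not available in general. Evaluation, composition and \eqref{eq:flow} are holomorphic in a strong norm, in which their inputs are merely bounded. In the weak norm, in which the inputs are precompact, one has only a Lipschitz bound.

We show that these two properties together suffice, and that their price is paid only once. The main tool is a dilation acting on all levels simultaneously, $\delta_zG=\delta_z\circ G\circ\delta_z$. Its Taylor expansion in the single variable $z$ splits an object of any order into components of weight $d=1,2,\dots$. At accuracy $\eps$, the component of weight $d$ has dimension $\eps^{-O(d)}$, however deeply its arguments are nested, and only $O(\log(1/\eps))$ weights matter.

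\subsection{Main Contributions}

\begin{enumerate}
\item \textbf{A class of maps closed under the basic operations.} We define spaces of analytic maps of every order. The class is closed under evaluation and composition, identifies the operator-valued and product-space formulations of \cite{WLSS}, and contains \eqref{eq:flow} (Proposition~\ref{prop:closure}).

\item \textbf{Optimal reconstruction at every order.} An element of any order is recovered from $m$ point evaluations with error $\exp(-c\sqrt{\log m})$, and no continuous encoder, learned or not, improves the form of this rate (Theorem~\ref{thm:rec}). On balls we find the optimal error up to powers of $\log m$. For smoothing inputs the rate is algebraic, and on balls its optimal exponent is also independent of the order.

\item \textbf{Guarantees for standard kernels.} With $N$ noisy random samples and $m\le\infty$ probes per input, RBF or Mat\'ern ridge regression satisfies
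\[
\text{Prediction error}\;\lesssim\;\exp\bigl(-c\sqrt{\log\min\{N,m\}}\bigr)+\text{Output reconstruction error}
\]
for every input distribution (Theorem~\ref{thm:kernel}). The bound involves no fill distance of the training inputs and no data-consistency term, and the target need not lie in the native space of the kernel.

\item \textbf{Matching lower bounds.} This rate is minimax optimal up to the constant in the exponent, and on balls we determine the optimal constant (Theorem~\ref{thm:lower}). Without analyticity, order $k$ costs a tower of $k$ exponentials (Proposition~\ref{prop:necessary}).
\end{enumerate}

\subsection{Related Works}

\paragraph{Complexity of operator learning}
At order one, finite smoothness does not give algebraic rates \cite{KLM,AMP}. See \cite{WS,YZ} for several inputs. Holomorphy gives algebraic rates when the inputs are more regular than the norm of holomorphy requires \cite{CD,ADM,HWZ}, and our smoothing regime extends this phenomenon to all orders. Kernel operator learning was analyzed in \cite{BDHO,WLSS}, and in \cite{AHRS} for analytic targets with finitely many parameters.

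\paragraph{Operators as inputs}
The architectures in \cite{ICON,NIO} act on probe evaluations. Identifiability and universality from finitely many probes are proved in \cite{Probes} for finitely parametrized families. For maps on nonparametric classes of nonlinear operators, we know of no earlier rates beyond the entropy bounds that hold on every compact metric space \cite{KT}.

\paragraph{Techniques}
Measuring analytic functions on a set smaller than their domain goes back to Kolmogorov and Tikhomirov \cite{KT}, as does the bump construction behind the tower. Definitions by recursion over types \cite{Scott} and power series of higher-order maps \cite{Girard,ER} come from the semantics of programming languages. We also use summation by conformal mapping (see \cite{Barvinok}), the Borsuk--Ulam argument of \cite{DHM}, a ridge regression estimate in the manner of \cite{SZ}, and the counting argument of \cite{ABCH}.

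\paragraph{Organization of the paper}
Section~\ref{sec:back} collects standard tools, and Section~\ref{sec:main} states the assumptions and results. All proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:back}

\subsection{General Notation}

Vector spaces are complex, and $\bbD$ is the open unit disc. Each Banach space carries a \emph{strong} norm $\|\cdot\|$ and a \emph{weak} norm $|\cdot|\le C\|\cdot\|$. On $\bbC$, and on the output Hilbert space $Y$ below, the two coincide. The constants $C,c>0$ may change from line to line. They may depend on the spaces (and hence on their order), on the margin $\rho$ and on the kernel. They never depend on the target, the input distribution or a discretization parameter.

\subsection{Sobolev Spaces and Point Measurements}

A \emph{Sobolev space} is $H=\mathrm H^s(\Omega)$, where $\Omega$ is a bounded Lipschitz domain or a flat torus and $s>\dim\Omega/2$. Its weak norm is that of $\mathrm H^{s_0}(\Omega)$ for an integer $0\le s_0<s$, and its \emph{exponent} is $a_H=(s-s_0)/\dim\Omega$. It has an orthonormal basis $(\phi_i)_{i\ge1}$ of real functions, orthogonal also for the weak norm, such that $\sigma_i:=|\phi_i|$ is nonincreasing and $\sigma_i\asymp i^{-a_H}$ \cite[Section 3.3]{ET}.

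Let $I_h$ be minimum-norm interpolation at a maximal $h$-separated subset of $\Omega$, which has $O(h^{-\dim\Omega})$ points. For small $h$, the sampling inequality \cite[Theorem 4.1]{Arc} gives
\begin{equation}\label{eq:sampling}
\|I_hu\|\le\|u\|,\qquad |u-I_hu|\le Ch^{s-s_0}\|u\| .
\end{equation}
The cardinal functions of $I_h$ have norm $O(h^{-s})$, by comparison with bump functions.

\subsection{Holomorphic Maps}

A holomorphic map bounded by $M$ on a ball of radius $r$ about $0$ has a Taylor series $\sum_jA_j(x,\dots,x)$, with symmetric $j$-linear maps satisfying $\|A_j\|\le M(e/r)^j$ \cite{Mujica}. We also use \emph{Dunford's criterion}: a locally bounded map into a Banach space is holomorphic if its compositions with a norming family of functionals are holomorphic \cite{AN}. The next lemma continues a function beyond its disc of convergence.

\begin{lemma}[Summation by conformal mapping]\label{lem:sum}
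Let $\cO\subset\bbD$ be convex and open, with $[0,\rho]\subset\cO$. For every $D\ge1$ there are numbers $c_0,\dots,c_D$, with $|c_k|\le C$, such that every bounded holomorphic Banach-valued $f$ on $\cO$, with Taylor coefficients $f_k$ at $0$, satisfies
\[
\Bigl\|f(\rho)-\sum_{k\le D}c_kf_k\Bigr\|\le Ce^{-cD}\sup_\cO\|f\| .
\]
\end{lemma}

\subsection{Radial Kernels}

On $\bbC^m=\mathbb R^{2m}$, or on $\ell^2$ if $m=\infty$, we consider kernels
\begin{equation}\label{eq:kernel}
\Gamma(\xi,\xi')=\int_0^\infty e^{-t\|\xi-\xi'\|^2}\,\zeta(dt),
\end{equation}
where $\zeta$ is a probability measure on $(0,\infty)$. A point mass gives the RBF kernel, and a density proportional to $t^{-\nu-1}e^{-c/t}$ gives the Mat\'ern kernel of smoothness $\nu$. Let $\mathcal H_\Gamma$ be the $Y$-valued reproducing kernel Hilbert space of $\Gamma\cdot\mathrm{Id}_Y$.

For a polynomial $q$ in the real coordinates of $\xi$, let $\|q\|_1$ be the sum of the norms of its coefficients. The Gaussian kernel has the features $((2t)^{|\gamma|}/\gamma!)^{1/2}\xi^\gamma e^{-t\|\xi\|^2}$, indexed by multi-indices $\gamma$ \cite{SHS}. These form a feature map of $\Gamma$ into $L^2(\zeta;\ell^2)$. Hence, if $I$ is a compact interval with $\zeta(I)>0$, and the polynomials $q_t$ have degree at most $n$ and depend continuously on $t$, then
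\begin{equation}\label{eq:rkhs}
\Bigl\|\frac1{\zeta(I)}\int_Iq_t\,e^{-t\|\cdot\|^2}\zeta(dt)\Bigr\|_{\mathcal H_\Gamma}\le\zeta(I)^{-1/2}\sup_{t\in I}\|q_t\|_1\max\Bigl\{1,\frac n{2t}\Bigr\}^{n/2}.
\end{equation}

\section{Main Results}\label{sec:main}

We first define spaces of arbitrary order and show that they contain the motivating examples. We then treat reconstruction from probes, and finally learning from random data.

\subsection{Assumptions}

A \emph{space} $S$ is a Banach space with a weak norm, a conjugation that preserves both norms, and a bounded convex open neighborhood $U_S$ of $0$, called its \emph{domain}. Elements fixed by the conjugation are \emph{real}. A map $\Phi$ on $U_S$ is \emph{admissible} if it is holomorphic for the strong norms and
\begin{equation}\label{eq:norm}
\|\Phi\|:=\max\Bigl\{\sup_{x\in U_S}\|\Phi(x)\|,\ \sup_{x\ne x'\in U_S}\frac{|\Phi(x)-\Phi(x')|}{|x-x'|}\Bigr\}<\infty .
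\end{equation}
Condition \eqref{eq:norm} is Assumption O.2 of \cite{WLSS} with a linear modulus of continuity.

\begin{enumerate}[label=\textbf{S.\arabic*}]
\item Every space is built by finitely many uses of the following rules.
\begin{enumerate}
\item A Sobolev space is a space of order $0$.
\item A finite product of spaces is a space, with the maximum norms and the product domain. Its order is the largest order of a factor.
\item If $S$ has order $k$ and $H$ is a Sobolev space, the admissible maps $G:U_S\to H$ form a space $[S,H]$ of order $k+1$. Its strong norm is \eqref{eq:norm}, its weak norm is $|G|=\sup_{x\in U_S}|G(x)|$, and $\overline G(x)=\overline{G(\overline x)}$.
\end{enumerate}
In (a) and (c) the domain is $\{x:\|x\|<R,\ \|\Im x\|<\vartheta R\}$, where $R>0$ and $\vartheta\in(0,1]$ may be chosen anew each time.
\end{enumerate}

Small values of $\vartheta$ allow maps that are analytic only on a thin neighborhood of a real ball. If $\vartheta=1$ at every step, so that these domains are balls, we call $S$ \emph{circled}. The Sobolev spaces used to build $S$ are its \emph{constituents}, and $a(S)$ is the smallest of their exponents.

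\begin{enumerate}[label=\textbf{S.\arabic*},start=2]
\item Fix a margin $\rho\in(0,1)$, put $\kappa=\log(1/\rho)$, and fix $\beta_H\ge0$ for each constituent $H$. Define dilations by
\begin{equation}\label{eq:dil}
\delta_z\phi_i=z^{1+\lfloor\beta_H\log i\rfloor}\phi_i\ \text{ on }H,\qquad \delta_zG=\delta_z\circ G\circ\delta_z\ \text{ on }[S,H],
\end{equation}
and componentwise on products. The elements of $S$ under consideration lie in $K_S:=\delta_\rho(U_S)$. We assume either that all $\beta_H=0$ (the \emph{plain regime}) or that all $\beta_H>0$ (the \emph{smoothing regime}).
\end{enumerate}

Lemma~\ref{lem:dil} shows that $\delta_\rho$ is well defined. In the plain regime, the real part of $K_H$ is a Sobolev ball. The set $K_{[H,H]}$ consists of the operators $u\mapsto\rho G(\rho u)$, that is, of operators that remain admissible, with uniform bounds, on a slightly larger domain. No gain of derivatives is required. In the smoothing regime, $\delta_\rho$ also damps the $i$th mode by a factor of order $i^{-\kappa\beta_H}$.

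\begin{enumerate}[label=\textbf{M.\arabic*}]
\item Elements are observed through \emph{probes}. A probe of $H$ is a point evaluation $u\mapsto u(\omega)$. A probe of a product is a probe of one factor. A probe of $[S,H]$ is a functional $G\mapsto G(x)(\omega)$ with $x\in U_S$ real.
\end{enumerate}

\begin{enumerate}[label=\textbf{L.\arabic*}]
\item\label{L1} The target $\Phi:U_S\to Y$ is admissible with $\|\Phi\|\le M$, where $Y$ is a separable Hilbert space. The data $(x_i,y_i)_{i=1}^N$ are independent copies of a pair $(x,y)\in K_S\times Y$ such that $\bbE\|y\|^2\le M^2$ and $\|\bbE[y\mid x]-\Phi(x)\|\le\eps_0$. The law $\mu$ of $x$ is arbitrary, provided that $\Phi$ and the probes are measurable.
\end{enumerate}

\subsection{Maps between Spaces of Operators}

\begin{proposition}[Closure properties and the equation-to-solution map]\label{prop:closure}\leavevmode
\begin{enumerate}[label=(\roman*)]
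\item Evaluation $(G,x)\mapsto G(x)$ is admissible on $[S,H]\times S$. A composition of admissible maps is admissible whenever it is defined.
\item A map $\Psi:U_W\times U_S\to H$ is admissible if and only if $\alpha\mapsto\Psi(\alpha,\cdot)$ is an admissible map from $U_W$ to $[S,H]$.
\item Let $H_0$ be a copy of $H$, and let the domains of $H$, $H_0$ and $[H,H]$ have parameters $(R,\vartheta)$, $(R_0,\vartheta_0)$ and $(R_1,\vartheta_1)$. Let $e^{t\mathcal A}$ be a real $C_0$-semigroup on $H$, bounded by $M_{\mathcal A}$ in both norms for $t\le t_*$. If $M_{\mathcal A}(R_0+t_*R_1)<R$ and $\vartheta_0,\vartheta_1$ are small enough, then the mild solution of \eqref{eq:flow} defines an admissible map $(F,u_0)\mapsto u(t_*)$ on $[H,H]\times H_0$.
\end{enumerate}
\end{proposition}

By (ii), nothing is lost by allowing only Sobolev outputs in rule (c): a map from $W$ to $[S,H]$ is an element of $[W\times S,H]$. In (iii), the input $F$ may be nonlinear and nonlocal.

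\subsection{Reconstruction at Every Order}

For $T=[S,H]$, define the optimal reconstruction error
\[
\eps_m=\inf_{\mathcal E,\mathcal D}\ \sup_{G\in K_T}|G-\mathcal D(\mathcal E(G))| ,
\]
where $\mathcal E:K_T\to\bbC^m$ is continuous and $\mathcal D:\bbC^m\to T$ is arbitrary. Let $\eps_m^{\rm pr}\ge\eps_m$ be the same infimum when $\mathcal E$ consists of $m$ probes and $\mathcal D$ is linear.

\begin{theorem}[Optimal reconstruction of operators of arbitrary order]\label{thm:rec}
Let $S$ be any space, $T=[S,H]$, $a=a(S)$ and $m\ge2$.
\begin{enumerate}[label=(\roman*)]
\item In the plain regime, $\ c\,e^{-C\sqrt{\log m}}\le\eps_m\le\eps_m^{\rm pr}\le Ce^{-c\sqrt{\log m}}$.
\item If in addition $T$ is circled, then
\[
c\,(\log m)^{-(1+a)/2}\,e^{-2\sqrt{a\kappa\log m}}\le\eps_m\le\eps_m^{\rm pr}\le C(\log m)^{1/2}\,e^{-2\sqrt{a\kappa\log m}} .
\]
\item In the smoothing regime, with errors measured in the strong norm, $\eps_m^{\rm pr}\le Cm^{-c}$. If $T$ is circled, then $\eps_m=m^{-\kappa\beta+o(1)}$, where $\beta$ is the smallest $\beta_{H'}$ among the constituents $H'$ of $T$.
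\end{enumerate}
\end{theorem}

The theorem supplies encoders and decoders for spaces of operators, in place of \eqref{eq:sampling}. It is also a learning result for designed samples: in the plain regime, recovering $\delta_\rho G$ amounts to recovering $G$ uniformly on $K_S$.

\begin{remark}[The hardest constituent]
In (ii), the space $S$ affects the leading term only through its roughest constituent. It does not matter how many inputs there are, or whether that constituent is an input, the argument of an input operator, or nested more deeply. The principle observed in \cite{WLSS} for the reconstruction of functions thus holds for the entire approximation problem at every order. The prefactors do depend on the order.
\end{remark}

The next result shows that neither analyticity nor the margin can be dropped.

\begin{proposition}[Necessity of the assumptions]\label{prop:necessary}
Consider the plain regime, arbitrary continuous encoders, and small $\eps>0$.
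\begin{enumerate}[label=(\roman*)]
\item Remove holomorphy from the definition of admissibility, and put $S_0=H$ and $S_{k+1}=[S_k,H]$. For $k\ge1$, reconstructing $K_{S_k}$ to accuracy $\eps$ requires $m\ge\exp^{\circ k}(c\,\eps^{-1/a_H})$, a tower of $k$ exponentials.
\item Keep holomorphy and let $T=[H,H]$ be circled. Reconstructing $\rho U_T$, in place of $\delta_\rho U_T$, to accuracy $\eps$ requires $m\ge\exp(c\,\eps^{-1/(1+a_H)})$.
\end{enumerate}
\end{proposition}

\subsection{Kernel Learning at Every Order}

Given a sequence of probes $(p_i)$ of $S$ and $m\in\mathbb N\cup\{\infty\}$, we use the encoder $E_mx=(p_i(x)/i)_{i\le m}$. The estimator is $\widehat\Phi=\widehat f\circ E_m$, where
\[
\widehat f=\operatorname*{argmin}_{f\in\mathcal H_\Gamma}\ \frac1N\sum_{i=1}^N\|f(E_mx_i)-y_i\|^2+\lambda\|f\|_{\mathcal H_\Gamma}^2,\qquad\lambda=N^{-1/3}.
\]
For any estimator, write $\operatorname{err}(\widehat\Phi)=(\bbE\|\widehat\Phi-\Phi\|_{L^2(\mu;Y)}^2)^{1/2}$.

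\begin{theorem}[Kernel learning of maps of arbitrary order]\label{thm:kernel}
Every space $S$ has a sequence of probes, independent of $\Phi$, $\mu$, $N$ and $m$, for which the following holds under Assumption~\ref{L1}.
\begin{enumerate}[label=(\roman*)]
\item In the plain regime, for every kernel \eqref{eq:kernel},
\[
\operatorname{err}(\widehat\Phi)\le CM\exp\bigl(-c\sqrt{\log\min\{N,m\}}\bigr)+2\eps_0 .
\]
\item In the smoothing regime, for every Mat\'ern kernel, $\operatorname{err}(\widehat\Phi)\le CM\min\{N,m\}^{-c}+2\eps_0$.
\end{enumerate}
\end{theorem}

\begin{remark}[Operator-valued outputs]
If $\Phi$ takes values in $T=[S',H]$, let $Y$ be the space of $\mathrm H^{s_0}$-valued maps that are square integrable for a distribution of test inputs in $U_{S'}$. Its norm is dominated by the weak norm of $T$. If $\Phi(K_S)\subset K_T$, the outputs can also be recorded by probes and decoded with Theorem~\ref{thm:rec}, which then bounds $\eps_0$.
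\end{remark}

For the lower bounds, take $Y=\bbC$ and exact labels $y_i=\Phi(x_i)$, and give the estimator full access to the inputs. Define
\[
\cR_N=\sup_\mu\ \inf_{\widehat\Phi}\ \sup_{\|\Phi\|\le1}\operatorname{err}(\widehat\Phi).
\]
On $S=[H,H]$ we also consider the \emph{fixed-point targets}
\begin{equation}\label{eq:fixed}
\Phi(F)=\ell(u),\qquad u=f+BF(u).
\end{equation}
Here $\|f\|\le c_0$, the linear map $B$ has norm at most $c_0$ for both norms, and the functional $\ell$ satisfies $|\ell(v)|\le c_0|v|$. For a small enough constant $c_0$, the equation has a unique solution near $0$, and $\Phi$ is admissible with $\|\Phi\|\le1$.

\begin{theorem}[Minimax rates]\label{thm:lower}
In the plain regime, the following holds for every space $S$.
\begin{enumerate}[label=(\roman*)]
\item $\cR_N\ge c\,e^{-C\sqrt{\log N}}$, even if $\mu$ is required to be supported on real inputs.
\item If $S$ is circled, then
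\[
\cR_N=\exp\Bigl(-(2+o(1))\sqrt{a(S)\,\kappa\log N}\Bigr).
\]
The upper bound is attained by an estimator that does not depend on $\mu$, and it persists under centered noise of bounded variance.
\item Let $S=[H,H]$. For estimators with values in an $N$-dimensional linear space that does not depend on the labels, the bound in (i) holds already over the targets \eqref{eq:fixed}.
\end{enumerate}
\end{theorem}

Part (iii) covers kernel interpolation and ridge regression with any kernel and encoder chosen independently of the labels. So for non-smoothing operator inputs, no class of targets that contains \eqref{eq:fixed} admits algebraic rates for these methods.

\section{Conclusion}

For analytic maps on inputs with a margin, passing from functions to operators, or to any higher order, does not change the optimal rate of reconstruction or learning. On balls it does not even change the leading constant in the exponent. Standard kernels applied to probe values attain the optimal form of the rate.

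Several questions remain. We do not know the optimal constant for thin domains or for real inputs, or whether a fixed radial kernel attains it. Our probes are selected by maximizing determinants, and it would be useful to replace them with random probe functions. Finally, Theorem~\ref{thm:kernel} uses a positive ridge parameter and does not cover exact interpolation.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the Background Section}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Let $\psi:\bbD\to\cO$ be a conformal bijection with $\psi(0)=0$, and put $w=\psi^{-1}(\rho)$. The Taylor coefficients of $f\circ\psi$ are bounded by $\sup\|f\|$. Its Taylor polynomial of degree $D$, evaluated at $w$, therefore differs from $f(\rho)$ by at most $|w|^{D+1}(1-|w|)^{-1}\sup\|f\|$. This value equals $\sum_{k\le D}c_kf_k$, where $c_k$ is the Taylor polynomial of degree $D$ of $\psi^k$, evaluated at $w$. Since $|\psi|\le1$, we have $|c_k|\le(1-|w|)^{-1}$.
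\end{proof}

\subsection{Proofs of the Main Results}

The strong norm of $[S,H]$ is a supremum of functionals, each involving the values of $G$ at one or two points. By Dunford's criterion, a bounded family in $[S,H]$ that is pointwise holomorphic in a parameter is holomorphic in that parameter. We use this fact without further comment.

\subsubsection{Closure Properties}

\begin{proof}[Proof of Proposition~\ref{prop:closure}]
(i) Evaluation is bounded, linear in $G$ and holomorphic in $x$, hence holomorphic. Also
\[
|G(x)-G'(x')|\le|G-G'|+\|G'\|\,|x-x'|.
\]
The claim on compositions is immediate.

(ii) If $\Psi$ is admissible, then $\alpha\mapsto\Psi(\alpha,\cdot)$ is bounded, weakly Lipschitz and pointwise holomorphic. The converse follows from the argument for (i).

(iii) Put $R'=M_{\mathcal A}(R_0+t_*R_1)$ and $2r=\min\{R-R',\vartheta R\}$. Let $\mathcal N$ be the open $r$-neighborhood of the closed real ball of radius $R'$. By Cauchy's estimate, every $F$ in the domain is Lipschitz on $\mathcal N$ for the strong norm, with constant $R_1/r$. Solutions therefore exist as long as they stay in $\mathcal N$. The solution $v$ with data $(\Re F,\Re u_0)$ is real and satisfies $\|v(t)\|\le R'$. Gr\"onwall's inequality gives $\|u(t)-v(t)\|\le C(\vartheta_0+\vartheta_1)$, with $C$ independent of $\vartheta_0$ and $\vartheta_1$. If these are small, $u$ stays in $\mathcal N$ up to time $t_*$.

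The linearization of the integral equation in $C([0,t_*];H)$ is the identity minus a Volterra operator, and is invertible. The implicit function theorem gives holomorphy in $(F,u_0)$. Finally, two solutions satisfy
\[
|u(t)-u'(t)|\le M_{\mathcal A}\Bigl(|u_0-u_0'|+t_*|F-F'|+R_1\int_0^t|u-u'|\Bigr),
\]
and Gr\"onwall's inequality gives the weak Lipschitz bound.
\end{proof}

\subsubsection{The Weight Decomposition}

Fix a \emph{resolution} $\Lambda\ge1$. In the plain regime, let $\Pi$ act on each Sobolev space as the orthogonal projection onto $\operatorname{span}\{\phi_i:\sigma_i\ge e^{-\Lambda}\}$. Extend it componentwise to products, and to $[S,H]$ by $\Pi G=\Pi\circ G\circ\Pi$. In the smoothing regime we always take $\Lambda=1$ and $\Pi=\mathrm{Id}$. Inductions below run over the construction of the space. The step for products is immediate and is omitted.

\begin{lemma}[Truncation and dilation]\label{lem:dil}
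Let $S$ be a space.
\begin{enumerate}[label=(\alph*)]
\item $\Pi$ is a projection that contracts both norms, commutes with conjugation and preserves $U_S$. Moreover, $|x-\Pi x|\le Ce^{-\Lambda}\|x\|$.
\item There is a convex open set $\cO$, with $[0,\rho]\subset\cO\subset\bbD$, on which \eqref{eq:dil} defines a holomorphic family of linear operators on $S$. Each $\delta_z$ has norm at most $|z|$ for both norms, preserves $U_S$ and commutes with $\Pi$. For real $z$ it commutes with conjugation. Also $\delta_z\delta_{z'}=\delta_{zz'}$ whenever $z,z',zz'\in\cO$. If $S$ is circled, one may take $\cO=\bbD$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $H$, both operators are diagonal in a basis that is orthogonal for both norms. On $[S,H]$, the algebraic identities and the norm bounds follow from those on $S$ and $H$. For instance, the weak Lipschitz constant of $\delta_zG$ is at most $|z|^2\|G\|$. A contraction that commutes with conjugation preserves the domain. Further,
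\[
|G(x)-\Pi G(\Pi x)|\le|G(x)-G(\Pi x)|+|(\mathrm{Id}-\Pi)G(\Pi x)|\le Ce^{-\Lambda}\|G\| ,
\]
where $\Pi G(\Pi x)$ means $\Pi$ applied to the value $G(\Pi x)$.

The family $\delta_z$ is holomorphic on $\bbD$ for $H$, and on the set $\cO$ of $S$ for $[S,H]$. It remains to arrange that it preserves the domain, which is automatic if $\vartheta=1$. Otherwise shrink $\cO$ to a convex neighborhood of $[0,\rho]$ in which each $z$ satisfies $\|\delta_z-\delta_t\|\le(1-\rho)\vartheta$ for some $t\in[0,\rho]$. For $x$ in the domain we then have $\|\delta_zx\|<R$ and
\[
\|\Im\delta_zx\|\le\|\delta_t\Im x\|+\|(\delta_z-\delta_t)x\|<\rho\vartheta R+(1-\rho)\vartheta R=\vartheta R.\qedhere
\]
\end{proof}

Write $\delta_z=\sum_{d\ge1}z^dQ_d$ near $z=0$, and put $P_d=Q_d\Pi$. Cauchy's estimate gives $\|Q_d\|\le C^d$, and $\|Q_d\|\le1$ if $S$ is circled. By the semigroup law, the $Q_d$ are projections, $Q_dQ_{d'}=0$ for $d\ne d'$, and $Q_d\delta_\rho=\rho^dQ_d$. The same holds for the $P_d$.

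Let $\cP_k(S)$ be the span of the polynomials $x\mapsto\prod_i\ell_i(P_{d_i}x)$ with $\ell_i\in S^*$ and $\sum_id_i=k$. Thus $\cP_0(S)$ consists of the constants. For a holomorphic map $f$ on $U_S$ bounded by $M$, let $f^{[k]}(x)$ be the coefficient of $z^k$ in $f(\delta_z\Pi x)$. Substituting into the Taylor series of $f$ gives
\begin{equation}\label{eq:taylor}
f^{[k]}(x)=\sum_j\ \sum_{d_1+\dots+d_j=k}A_j(P_{d_1}x,\dots,P_{d_j}x),\qquad\|A_j\|\le C^jM .
\end{equation}
This sum has at most $2^k$ terms. For $G\in[S,H]$, comparing coefficients in \eqref{eq:dil} gives
\begin{equation}\label{eq:rec}
P_dG=\sum_{k<d}P_{d-k}\circ G^{[k]} .
\end{equation}

The next lemma is the reason why the order does not affect the rates.

\begin{lemma}[Dimension count]\label{lem:dim}
Let $r_d(S)=\operatorname{rank}P_d$ and $n_d(S)=\dim\cP_d(S)$.
\begin{enumerate}[label=(\alph*)]
\item In the plain regime, $r_d(S)$ and $n_d(S)$ are at most $C^de^{\Lambda d/a(S)}$.
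\item In the smoothing regime, $\sum_dr_d(S)\tau^d$ and $\sum_dn_d(S)\tau^d$ converge for $0<\tau<e^{-1/\beta}$, where $\beta$ is the smallest $\beta_H$ among the constituents of $S$.
\end{enumerate}
In both regimes, $n_d(S)\le e^{C\Lambda d}$.
\end{lemma}

\begin{proof}
Counting monomials gives
\[
n_k(S)\le\sum_j\sum_{d_1+\dots+d_j=k}\ \prod_ir_{d_i}(S),\qquad\sum_kn_k(S)\tau^k\le\prod_d(1-\tau^d)^{-r_d(S)} .
\]
The last product is at most $\exp\bigl((1-\tau)^{-1}\sum_dr_d(S)\tau^d\bigr)$. So in either regime the claim for $r_d(S)$ implies the claim for $n_d(S)$. By \eqref{eq:taylor} we have $G^{[k]}\in\cP_k(S)\otimes H$, and \eqref{eq:rec} gives
\[
r_d([S,H])\le\sum_{k<d}n_k(S)\,r_{d-k}(H),
\]
which carries both claims to $[S,H]$. For the base case, the plain regime has $r_1(H)\le Ce^{\Lambda/a_H}$ and $r_d(H)=0$ for $d>1$. The smoothing regime has $\sum_dr_d(H)\tau^d\le\sum_ii^{-\beta_H\log(1/\tau)}<\infty$.
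\end{proof}

\begin{lemma}[Inverse estimates]\label{lem:inv}
For every space $S$:
\begin{enumerate}[label=(\alph*)]
\item $\|P_dx\|\le e^{C(\Lambda+d)}|x|$ for all $x\in S$;
\item every $g\in\cP_k(S)\otimes H$ belongs to $[S,H]$, and $\|g\|\le e^{C(\Lambda+k)}\sup\{\|g(x)\|:x\in U_S\text{ real}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $H$, the range of $P_d$ is spanned by modes with $\sigma_i\ge e^{-C(\Lambda+d)}$, which gives (a).

Suppose that (a) holds for $S$, and let $B$ be the supremum in (b). Let $x$ lie within distance $1$ of $U_S$. The polynomial $(t_1,t_2)\mapsto g(t_1\Re x+t_2\Im x)$ has degree at most $k$ and is bounded by $B$ on a fixed real square $[-c,c]^2$. Bernstein's inequality for the growth of a polynomial off an interval, applied in each variable, gives $\|g(x)\|\le C^kB$. By Cauchy's estimate, $\|g'(x)\|\le C^kB$ on $U_S$. The projection $\Sigma=P_1+\dots+P_k$ satisfies $g=g\circ\Sigma$. Hence
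\[
\|g'(x)h\|=\|g'(x)\Sigma h\|\le e^{C(\Lambda+k)}B\,|h| .
\]
Since $U_S$ is convex, (b) follows for $S$.

Finally, let $G\in[S,H]$. Cauchy's estimate in the weak norm gives $|G^{[k]}(x)|\le C^k|G|$ on $U_S$. Applying (a) for $H$ and (b) for $S$ to each term of \eqref{eq:rec} proves (a) for $[S,H]$.
\end{proof}

\begin{lemma}[Recovery from probes]\label{lem:probes}
For all $d\ge1$ and $l\ge0$ there is an operator $\widehat P_{d,l}x=\sum_{i=1}^mp_i(x)b_i$, with probes $p_i$ and elements $b_i$ of the space, such that
\[
\|P_d-\widehat P_{d,l}\|\le e^{-l},\qquad m+\sum_i\|b_i\|\le e^{C(\Lambda d+l)} .
\]
On $[S,H]$ one has, more precisely, $m\le e^{C(\Lambda+d+l)}\max_{k<d}n_k(S)$.
\end{lemma}

\begin{proof}
Let $h=e^{-C_1(\Lambda+d+l)}$ with $C_1$ large. On $H$, take $\widehat P_{d,l}=P_dI_h$, and use \eqref{eq:sampling} and Lemma~\ref{lem:inv}(a). On $[S,H]$, let $\|G\|\le1$. We modify each term of \eqref{eq:rec} in three linear steps.

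\emph{Output sensors.} Replace $G$ by $\widetilde G=I_h\circ G$, which is holomorphic and bounded by $1$. By \eqref{eq:sampling} and Cauchy's estimate, $|G^{[k]}(x)-\widetilde G^{[k]}(x)|\le C^{k+1}h^{s-s_0}$ on $U_S$. By Lemma~\ref{lem:inv}, the sum \eqref{eq:rec} changes in the strong norm by at most $e^{C(\Lambda+d)}h^{s-s_0}\le e^{-l}/2$.

\emph{Input points.} Let $n=n_k(S)$. By Lemma~\ref{lem:inv}(b), elements of $\cP_k(S)$ are determined by their values at real points of $U_S$. Choose such points $x_1,\dots,x_n$ for which the modulus of the interpolation determinant is at least half its supremum. By Cramer's rule, the Lagrange basis $q_1,\dots,q_n$ of $\cP_k(S)$ is bounded by $2$ at all real points of $U_S$. We have the exact formula $\widetilde G^{[k]}=\sum_iq_i\,\widetilde G^{[k]}(x_i)$.

\emph{Taylor coefficients.} The function $\varphi(z)=\widetilde G(\delta_z\Pi x_i)$ is holomorphic and bounded by $1$ on a fixed disc $\{|z|<r\}\subset\cO$, and its $k$th coefficient is $\widetilde G^{[k]}(x_i)$. Put $\tau=r/(4e^2)$, and interpolate $\varphi$ at the nodes $t_\nu=\tau\nu/J$, $0\le\nu\le J$, where $J\ge d$. The $k$th coefficient of the interpolant is $\sum_\nu w_\nu\varphi(t_\nu)$, and the Lagrange formula gives
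\[
\sum_\nu|w_\nu|\le\tau^{-k}\sum_\nu\frac{(2J)^J}{\nu!\,(J-\nu)!}\le\tau^{-k}(4e)^J .
\]
This rule is exact for polynomials of degree at most $J$, and the Taylor remainder of $\varphi$ at the nodes is at most $2(\tau/r)^{J+1}$. The rule therefore approximates $\widetilde G^{[k]}(x_i)$ with error at most $\tau^{-k}e^{-J}$. By Lemmas~\ref{lem:dim} and~\ref{lem:inv}, using it changes \eqref{eq:rec} by at most $e^{C\Lambda d-J}$. This is at most $e^{-l}/2$ for $J=\lceil C_2(\Lambda d+l)\rceil$ with $C_2$ large.

The resulting formula uses only the probes $G(\delta_{t_\nu}\Pi x_i)(\omega)$, where $\omega$ is a node of $I_h$. There are at most $Cd(J+1)h^{-\dim\Omega}\max_{k<d}n_k(S)$ of them. Each multiplies an element $w_\nu\,q_i\otimes P_{d-k}\psi_\omega$, where $\psi_\omega$ is a cardinal function. By Lemma~\ref{lem:inv}(b), this element has norm at most $e^{C(\Lambda d+l)}$.
\end{proof}

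\subsubsection{Constructions for the Lower Bounds}

\begin{lemma}[Cubes]\label{lem:cube}
In the plain regime, let $S$ be a space and $j\ge1$. There are $2^{j^2}$ real points $x_{\mathbf i}\in K_S$, a number $\eta\ge C^{-j}$, and scalar admissible maps $\Phi_\theta$, depending linearly on a complex vector $\theta=(\theta_{\mathbf i})$, such that $\|\Phi_\theta\|\le\|\theta\|_\infty$ and $\Phi_\theta(x_{\mathbf i})=\eta\,\theta_{\mathbf i}$.
\end{lemma}

\begin{proof}
Some factor of $S$ is of the form $H$ or $[S',H]$. Let $\iota:H\to S$ be the inclusion, through constant maps in the second case. Let $\pi:S\to H$ be the projection onto that factor, followed in the second case by evaluation at $0$. Both maps contract both norms, $\pi\iota=\mathrm{Id}$, and $\delta_\rho\iota=\rho\iota$. So $\iota u\in K_S$ whenever $\|u\|\le r$, for some fixed $r>0$.

Split the first $j2^j$ basis functions into groups $(\phi_{l,i})_{i\le2^j}$, $l=1,\dots,j$. For $\mathbf i\in\{1,\dots,2^j\}^j$, put
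\[
f_{\mathbf i}(u)=j^j\prod_{l=1}^j\langle u,\phi_{l,i_l}\rangle^2,\qquad x_{\mathbf i}=\iota\Bigl(\frac r{\sqrt j}\sum_l\phi_{l,i_l}\Bigr).
\]
Then $f_{\mathbf i}(\pi x_{\mathbf i'})$ equals $r^{2j}$ if $\mathbf i=\mathbf i'$, and $0$ otherwise. The arithmetic--geometric mean inequality gives $\sum_{\mathbf i}|f_{\mathbf i}(u)|\le\|u\|^{2j}$. So for $\|\theta\|_\infty\le1$, the polynomial $f_\theta=\sum\theta_{\mathbf i}f_{\mathbf i}$ and its derivative are bounded by $C^j$ on $\pi U_S$. Since $f_\theta$ involves only $j2^j$ modes, its weak Lipschitz constant is at most $C^j/\sigma_{j2^j}$. Hence $\|f_\theta\circ\pi\|\le C_1^j$ for some $C_1$, and we take $\Phi_\theta=C_1^{-j}f_\theta\circ\pi$.
\end{proof}

The sharp constants need a finer construction. In a circled space, a \emph{block} of weight $d$ and distortion $\Theta\ge1$ is the range $V$ of a finite-rank projection $P$ with the following properties: $P$ contracts both norms and preserves the domain, $P\delta_z=\delta_zP=z^dP$, and $\|v\|\le\Theta|v|$ on $V$.

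\begin{lemma}[Blocks]\label{lem:block}
Let all spaces be circled.
\begin{enumerate}[label=(\alph*)]
\item A block in a factor gives a block in the product, and a block in $H$ gives a block in $[S,H]$, with the same weight, distortion and dimension.
\item Let $V\subset S$ be a block of weight $d$, distortion $\Theta$ and dimension $n$, and let $j\ge1$. Every scalar $j$-homogeneous polynomial $p$ on $V$ satisfies $\|p\circ P\|\le Cj\Theta\sup_{U_S\cap V}|p|$. The maps $(p\circ P)\phi_1$ form a block in $[S,H]$ of weight $jd+1$, distortion $Cj\Theta$ and dimension $\binom{n+j-1}j\ge(n/j)^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a product, extend $P$ by zero. For $[S,H]$, send $G$ to the constant map $P(G(0))$.

(b) Let $g=p\circ P$ and $B=\sup_{U_S}|g|=\sup_{U_S\cap V}|p|$. For $x,h\in U_S$ and $|z|\le1/j$, we have $x+zh\in(1+1/j)U_S$, so $|g(x+zh)|\le eB$. Cauchy's estimate gives
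\begin{equation}\label{eq:markov}
|g'(x)h|\le ejB\qquad(x,h\in U_S).
\end{equation}
Since $g'(x)h=g'(x)Ph$ and $\|Ph\|\le\Theta|h|$, the norm bound and the distortion follow. Define
\[
(P'G)(x)=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm ijt}\,\bigl\langle G(e^{\mathrm it}Px),\phi_1\bigr\rangle\,dt\ \phi_1 .
\]
This is a projection onto the stated maps. It is an average of operators that contract both norms, so it contracts them too. The identities $P\delta_z=\delta_zP=z^dP$ and $\delta_z\phi_1=z\phi_1$ give $P'\delta_z=\delta_zP'=z^{jd+1}P'$.
\end{proof}

To \emph{lift with degree $j$} a block in a constituent, we carry it through the construction of the space. We use (a) at products and outputs. We use (b) with degree $j$ the first time the block lies in an input space, and (b) with degree $1$ every later time.

We also need the following consequence of the Borsuk--Ulam theorem \cite{DHM}. Suppose that the set to be reconstructed contains the unit sphere $\Sigma$ of some norm on a subspace of dimension greater than $m$. A continuous encoder into $\bbC^m$ takes the same value at two points $\pm v\in\Sigma$. Hence
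\begin{equation}\label{eq:borsuk}
\eps_m\ge\min_{v\in\Sigma}|v| ,
\end{equation}
and likewise for the strong norm.

\subsubsection{Proofs for Reconstruction}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
\emph{Upper bounds.} Let $G=\delta_\rho G_0$ with $G_0\in U_T$, and let $D\ge1$. Apply Lemma~\ref{lem:sum} to $z\mapsto\delta_z\Pi G_0$. Since $P_dG_0=\rho^{-d}P_dG$, it gives
\[
\Bigl\|\Pi G-\sum_{1\le d\le D}c_d\rho^{-d}P_dG\Bigr\|\le Ce^{-cD}.
\]
Replacing $P_d$ by $\widehat P_{d,l}$ with $l=\lceil(\kappa+1)D\rceil$ preserves a bound of this form and uses at most $e^{C\Lambda D}$ probes. In the plain regime, take $\Lambda=D$, so that $|G-\Pi G|\le Ce^{-D}$. This proves the upper bound in (i). In the smoothing regime, $\Lambda=1$ and $\Pi=\mathrm{Id}$, which proves the bound on $\eps_m^{\rm pr}$ in (iii).

If $T$ is circled, then $G=\sum_dQ_dG$ with $\|Q_dG\|\le C\rho^d$. For (iii), the operator $\sum_{d\le D}Q_d$ has error $O(\rho^D)$. By Lemma~\ref{lem:dim}(b), its rank is $O(\tau^{-D})$ for every $\tau<e^{-1/\beta}$. Hence $\eps_m\le m^{-\kappa\beta+o(1)}$.

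For (ii), fix $L\ge1$ and discard the weights $d>L/\kappa$, at a cost of $Ce^{-L}$. For each remaining $d$, use the resolution $\Lambda_d=1+L-\kappa d$ and $l=\lceil L\rceil$. Then
\[
|Q_dG-\widehat P_{d,l}G|\le Ce^{-\Lambda_d}\rho^d+Ce^{-l}\le Ce^{-L}.
\]
The total error is at most $CLe^{-L}$. By Lemmas~\ref{lem:dim}(a) and~\ref{lem:probes}, the number of probes is at most
\begin{equation}\label{eq:count}
e^{CL}\max_d\exp\Bigl(\frac{d(L-\kappa d)}a\Bigr)\le\exp\Bigl(\frac{L^2}{4a\kappa}+CL\Bigr).
\end{equation}
For large $m$, this is at most $m$ when $L=2\sqrt{a\kappa\log m}-C'$ with $C'$ large. Small $m$ are absorbed in the constants.

\emph{Lower bounds.} For (i), apply Lemma~\ref{lem:cube} with the least $j$ such that $2^{j^2}>m$. For a small constant $c$ and $\|\theta\|_\infty=1$, the maps $c\,\delta_\rho(\Phi_\theta\phi_1)$ lie in $K_T$ and have weak norm at least $c'\eta$. Now use \eqref{eq:borsuk}.

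For (ii), the first $n$ modes of a constituent of $S$ with exponent $a$ form a block of weight $1$ and distortion $Cn^a$. Lift it to $T$ with degree $j$. Part (b) of Lemma~\ref{lem:block} is used at least once, because $T=[S,H]$. The resulting block $V$ has weight at most $j+C$, distortion $Cjn^a$ and dimension at least $(n/j)^j$. Thus $K_T$ contains the ball of radius $c\rho^j$ in $V$. With $n=\lceil2jm^{1/j}\rceil$, \eqref{eq:borsuk} gives
\[
\eps_m\ge\frac{c\rho^j}{jn^a}\ge c\,j^{-1-a}\exp\Bigl(-\kappa j-\frac{a\log m}j\Bigr).
\]
Take $j=\lceil\sqrt{a\log m/\kappa}\,\rceil$.

For (iii), take a constituent with $\beta_{H'}=\beta$. For large $d$, its modes with $1+\lfloor\beta\log i\rfloor=d$ form a block of weight $d$ and dimension at least $ce^{d/\beta}$. Lifting with degree $1$ preserves the dimension and raises the weight by at most $C$. So \eqref{eq:borsuk}, in the strong norm, gives $\eps_m\ge c\rho^d$ for $m<ce^{d/\beta}$. Hence $\eps_m\ge cm^{-\kappa\beta}$.
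\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
(i) By a volume argument in $\operatorname{span}\{\phi_i:\sigma_i\ge C\eps\}$, the set $K_{S_0}$ contains $\exp(c\eps^{-1/a_H})$ points that are $\eps$-separated in the weak norm. Suppose that $x_1,\dots,x_n\in K_{S_k}$ are $\eps$-separated. For $\|\theta\|_\infty\le1$ and a small constant $c$, the maps
\[
G_\theta=c\,\delta_\rho\Bigl(\sum_i\theta_i\max\{0,\eps/2-|\cdot-x_i|\}\,\phi_1\Bigr)
\]
lie in $K_{S_{k+1}}$, since the bumps are disjointly supported, and they satisfy $|G_\theta|\ge c'\eps\|\theta\|_\infty$. So $K_{S_{k+1}}$ contains $2^n$ points that are $c'\eps$-separated. By \eqref{eq:borsuk}, reconstructing it with error below $c'\eps$ requires $m\ge n$. Induction on $k$ proves the claim.

(ii) Apply Lemma~\ref{lem:block}(b) to the first $n$ modes of $H$, with $j=n$. This gives a block of dimension at least $2^{n-1}$ and distortion $Cn^{1+a_H}$. The set $\rho U_T$ contains a ball of fixed radius in this block, and \eqref{eq:borsuk} applies.
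\end{proof}

\subsubsection{Proofs for Kernel Learning}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
\emph{Step 1: the probes.} List the probes of the operators $\widehat P_{d,l}$, for all integer values of $\Lambda$, $d$ and $l$, in order of increasing $\Lambda d+l$. In the smoothing regime only $\Lambda=1$ occurs. By Lemma~\ref{lem:probes}, the probes of a given $\widehat P_{d,l}$ are among the first $e^{C(\Lambda d+l)}$. If $m$ is at least this large and $\xi=E_mx$, then
\begin{equation}\label{eq:linear}
\widehat P_{d,l}x=\sum_i\xi_i\,b_i',\qquad\sum_i\|b_i'\|\le e^{C(\Lambda d+l)} .
\end{equation}
By the Sobolev embedding, $|\xi_i|\le C/i$ for $x\in K_S$.

\emph{Step 2: a polynomial surrogate.} Fix an integer $D\ge1$. Take $\Lambda=D$ in the plain regime and $\Lambda=1$ in the smoothing regime. In both cases, $\|\Phi(x)-\Phi(\Pi x)\|\le CMe^{-D}$ on $K_S$. For $x=\delta_\rho x_0$, Lemma~\ref{lem:sum} applied to $z\mapsto\Phi(\delta_z\Pi x_0)$ then gives
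\[
\Bigl\|\Phi(x)-\sum_{k\le D}c_k\rho^{-k}\Phi^{[k]}(x)\Bigr\|\le CMe^{-cD}.
\]
Write $P_d=\sum_{l\ge0}\Delta_{d,l}$, where $\Delta_{d,0}=\widehat P_{d,0}$ and $\Delta_{d,l}=\widehat P_{d,l}-\widehat P_{d,l-1}$. Then $\|\Delta_{d,l}\|\le C^de^{-l}$. Inserting this in \eqref{eq:taylor} expands the sum above into terms
\[
c_k\rho^{-k}A_j(\Delta_{d_1,l_1}x,\dots,\Delta_{d_j,l_j}x),\qquad d_1+\dots+d_j=k\le D .
\]
Since $\sum_{l\ge0}e^{-l/2}<3$, the terms with $\sum_il_i>C_1D$ contribute at most $MC^De^{-C_1D/2}$. This is at most $Me^{-D}$ for a large constant $C_1$, and we discard these terms. At most $C^D$ terms remain. By \eqref{eq:linear}, each is a polynomial in $\xi$ with coefficient norm at most $MC^D\prod_ie^{C(\Lambda d_i+l_i)}\le Me^{C\Lambda D}$. So if $m\ge e^{C\Lambda D}$, there is a polynomial $q$ of degree at most $D$ with
\begin{equation}\label{eq:q}
\sup_{K_S}\|\Phi-q\circ E_m\|\le CMe^{-cD},\qquad\|q\|_1\le Me^{C\Lambda D}.
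\end{equation}

\emph{Step 3: a surrogate in $\mathcal H_\Gamma$.} In case (i), fix a compact interval $I\subset(0,\infty)$ with $\zeta(I)>0$. In case (ii), take $I=[D,2D]$, so that $\zeta(I)\ge cD^{-\nu}$. In both cases $t\le CD$ on $I$.

For $l\ge1$, put $s_l(\xi)=\sum_{2^{l-1}\le i<2^l}|\xi_i|^2$, where $\xi_i=0$ for $i>m$. Then $\|s_l\|_1\le2^l$, and $s_l\le C2^{-l}$ on $E_mK_S$. Let $\chi_t(\xi)$ be the Taylor polynomial of degree $D'$ of
\[
z\longmapsto\exp\Bigl(t\sum_lz^ls_l(\xi)\Bigr),
\]
evaluated at $z=1$. On $E_mK_S$, this function is bounded by $e^{Ct}$ for $|z|\le3/2$. Hence $|\chi_t(\xi)-e^{t\|\xi\|^2}|\le e^{-D}$ there, if $D'=\lceil C_2D\rceil$ with $C_2$ large. As a polynomial in $\xi$, $\chi_t$ has degree at most $2D'$. Evaluating the majorant $\exp(t\sum_l2^lz^l)$ at $z=1/4$ shows that $\|\chi_t\|_1\le4^{D'}e^t\le C^D$. Define
\[
g=\frac1{\zeta(I)}\int_Iq\,\chi_t\,e^{-t\|\cdot\|^2}\,\zeta(dt).
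\]
The last factor in \eqref{eq:rkhs} is at most $(CD)^{CD}\le e^{CD^2}$ in case (i), and at most $C^D$ in case (ii). With \eqref{eq:q}, we obtain in both cases
\begin{equation}\label{eq:g}
\sup_{K_S}\|\Phi-g\circ E_m\|\le CMe^{-cD},\qquad\|g\|_{\mathcal H_\Gamma}\le Me^{C\Lambda D}.
\end{equation}

\emph{Step 4: ridge regression.} Let $\xi=E_mx$, and let $f_\lambda$ minimize $\bbE\|f(\xi)-y\|^2+\lambda\|f\|_{\mathcal H_\Gamma}^2$. Comparison with $f=0$ gives $\bbE\|y-f_\lambda(\xi)\|^2\le M^2$. With $\bar y=\bbE[y\mid x]$, comparison with $f=g$ gives
\[
\|f_\lambda\circ E_m-\bar y\|_{L^2(\mu)}\le\|g\circ E_m-\bar y\|_{L^2(\mu)}+\sqrt\lambda\,\|g\|_{\mathcal H_\Gamma}.
\]
Put $Z_i=\Gamma(\cdot,E_mx_i)\,(y_i-f_\lambda(E_mx_i))$. The normal equations give $\bbE Z_i=\lambda f_\lambda$ and
\[
(\widehat C+\lambda)(\widehat f-f_\lambda)=\frac1N\sum_i(Z_i-\bbE Z_i),
\]
where $\widehat C\ge0$ is the empirical covariance operator. Since $\Gamma(\xi,\xi)=1$, we get $\bbE\|\widehat f-f_\lambda\|_{\mathcal H_\Gamma}^2\le M^2/(\lambda^2N)$, and this norm dominates the supremum norm. With $\lambda=N^{-1/3}$, it follows that
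\[
\operatorname{err}(\widehat\Phi)\le2\eps_0+\sup_{K_S}\|\Phi-g\circ E_m\|+N^{-1/6}\bigl(M+\|g\|_{\mathcal H_\Gamma}\bigr).
\]
Insert \eqref{eq:g}, and take the largest $D$ with $e^{C\Lambda D}\le\min\{N,m\}^{1/12}$. This $D$ is of order $\sqrt{\log\min\{N,m\}}$ in case (i), and of order $\log\min\{N,m\}$ in case (ii). If no such $D$ exists, then $\min\{N,m\}$ is bounded and $g=0$ suffices.
\end{proof}

The sharp minimax bound needs one more lemma. It is a complex version of the counting argument in \cite{ABCH}.

\begin{lemma}[Coordinate projections]\label{lem:shatter}
Let $\mathcal B$ be the unit ball, for the maximum norm, of a $q$-dimensional subspace of $\bbC^{n_0}$. There is a set $I$ of at least $cq/\log^2(2n_0)-1$ coordinates such that $\mathcal B|_I$ contains every vector whose entries have modulus at most $0.09$.
\end{lemma}

\begin{proof}
By volume, $\mathcal B$ contains $4^q$ points at mutual distance at least $1/2$. Round their coordinates, with error at most $0.01$, to a fixed finite alphabet $\mathsf A\subset\bbC$. Any two of the resulting words differ by at least $0.4$ in some coordinate. A \emph{pattern} is a set $I$ of coordinates together with, for each $i\in I$, two letters at distance at least $0.4$. A set of words \emph{shatters} the pattern if it realizes all $2^{|I|}$ choices of these letters. Put $Q=n_0|\mathsf A|^2$.

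We claim that any $(2Q)^r$ of our words shatter at least $2^r$ patterns. For $r=0$, use the empty pattern. For $r\ge1$, split the words into pairs. By the pigeonhole principle, $(2Q)^{r-1}$ pairs are separated at the same coordinate $i$ by the same two letters. This gives two sets of $(2Q)^{r-1}$ words, each constant at $i$. By induction, each shatters $2^{r-1}$ patterns, none involving $i$. Every pattern shattered by both sets extends to a further shattered pattern that involves $i$. This proves the claim.

Take $r=\lfloor2q/\log_2(2Q)\rfloor$. At most $(Q+1)^k$ patterns have $|I|\le k$, so some shattered pattern has the required size. Let $z_i$ be half the difference of its two letters at $i$, so that $|z_i|\ge0.2$. For any signs $\epsilon_i$, half the difference of two suitable elements of $\mathcal B$ is a vector $v\in\mathcal B$ with $|v_i-\epsilon_iz_i|\le0.01$ on $I$. Given $\alpha\in\bbC^I$, choose signs with $|\sum\epsilon_i\alpha_iz_i|\ge\frac12\sum|\alpha_iz_i|$. Then $|\sum\alpha_iv_i|\ge0.09\|\alpha\|_1$. Since $\mathcal B|_I$ is compact, convex and balanced, the Hahn--Banach theorem gives the result.
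\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that targets of norm at most $1$ realize all values $\pm\eta$ on a set of at least $2N$ points of $K_S$. Let $\mu$ be uniform on this set, and draw the signs independently and uniformly. At least half of the points are unobserved, and their signs are independent of the data. Hence
\begin{equation}\label{eq:signs}
\cR_N\ge\eta/\sqrt2 .
\end{equation}

(i) Apply \eqref{eq:signs} and Lemma~\ref{lem:cube} with $j=\lceil\sqrt{\log_2(2N)}\,\rceil$.

(ii) \emph{Upper bound.} Put $a=a(S)$, and let $x=\delta_\rho x_0$ with $x_0\in U_S$. The function $z\mapsto\Phi(\delta_zx_0)$ is bounded by $1$ on $\bbD$, and differs from $\Phi(\delta_z\Pi x_0)$ there by at most $Ce^{-\Lambda}$. The same bounds hold for the Taylor coefficients. Use the resolution $\Lambda_k=1+L-\kappa k$ for the $k$th coefficient. Since $\rho^k\Phi^{[k]}(x_0)=\Phi^{[k]}(x)$, we get
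\[
\sup_{K_S}\Bigl|\Phi-\sum_{k\le L/\kappa}\Phi^{[k]}\Bigr|\le CLe^{-L}.
\]
The sum lies in a linear space that does not depend on $\Phi$, and whose dimension $q$ obeys the bound \eqref{eq:count}. For $L=2\sqrt{a\kappa\log N}-C'$ with $C'$ large, we have $q\le Ne^{-3L}$.

We now use \cite[Theorem 11.3]{GKKW}. For a bounded regression function and noise of bounded conditional variance, truncated least squares over a $q$-dimensional space has mean squared error at most $Cq(1+\log N)/N$ plus $8$ times the squared approximation error. Applying this to the real and imaginary parts gives $\operatorname{err}(\widehat\Phi)\le CLe^{-L}$.

\emph{Lower bound.} Fix $0<\gamma<1/a$, and let constants depend on $\gamma$. We claim that there is a fixed $d$ such that, for all large $\Theta$, the space $S$ has a block $V$ of weight $d$, distortion $C\Theta$ and dimension $n\ge c\,\Theta^{\gamma d}$. To see this, take the first $\lceil\Theta^{1/a}\rceil$ modes of a constituent with exponent $a$, and lift them to $S$ with a fixed degree $j_0$. If Lemma~\ref{lem:block}(b) is never used, then $d=1$ and the claim holds. Otherwise $n\ge c\,\Theta^{j_0/a}$, and $d-j_0$ is at most the order of $S$. The claim then holds for $j_0$ large.

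Take $\Theta=e^{L/2}$ and $j=\lceil L/(2\kappa d)\rceil$. The set $U_S\cap V$ is the open unit ball of a norm on $V$. It has a $1/(2ej)$-net for that norm with $n_0\le(Cj)^{2n}$ points. By \eqref{eq:markov}, a $j$-homogeneous polynomial bounded by $1$ on the net is bounded by $2$ on $U_S\cap V$. The restrictions of these polynomials to the net therefore form a subspace of dimension at least $(n/j)^j$. Lemma~\ref{lem:shatter} gives net points $(v_i)_{i\in I}$ on which polynomials $p$ bounded by $2$ realize all values $\pm0.09$, where
\[
\log|I|\ge(j-2)\log n-Cj\log j\ge\Bigl(\frac\gamma{4\kappa}-o(1)\Bigr)L^2\qquad(L\to\infty).
\]
By Lemma~\ref{lem:block}(b), the targets $c(j\Theta)^{-1}p\circ P$ have norm at most $1$. At the points $\delta_\rho v_i=\rho^dv_i\in K_S$ they realize all values $\pm\eta$, with
\[
\eta\ge c\,\rho^{jd}/(j\Theta)\ge c\,e^{-L}/L .
\]
We have $|I|\ge2N$ for some $L=(2+o(1))\sqrt{\kappa\log N/\gamma}$. Apply \eqref{eq:signs} and let $\gamma\uparrow1/a$.

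(iii) We first check that the targets \eqref{eq:fixed} are admissible. By Cauchy's estimate, for small $c_0$ the map $u\mapsto f+BF(u)$ is a contraction of a fixed ball in $U_H$, uniformly for $F\in U_S$. The Picard iterates are holomorphic in $F$ and converge uniformly. Two solutions satisfy $|u-u'|\le c_0(|F-F'|+\|F'\|\,|u-u'|)$. So $\|\Phi\|\le1$ for small $c_0$.

Let $j=\lceil\sqrt{\log_2(2N)}\,\rceil$ and $n=4^j$, and let $c\le c_0$ be small. Let $\mu$ be uniform on the real linear operators
\[
F_\epsilon u=c\sum_{i\le n}\epsilon_i\langle u,\phi_i\rangle\phi_i,\qquad\epsilon\in\{\pm1\}^n .
\]
These lie in $K_S$, because $\delta_\rho F=\rho^2F$ for linear $F$. Given $i_1<\dots<i_j\le n$, put $i_{j+1}=n+1$. Let $B$ send $\phi_{i_l}$ to $c\,\phi_{i_{l+1}}$ for $l\le j$, and all other modes to $0$. Since $(\sigma_i)$ is nonincreasing, $B$ has norm at most $c$ for both norms. Take $f=c\,\phi_{i_1}$ and $\ell=c\,\sigma_{n+1}\langle\cdot,\phi_{n+1}\rangle$. The Neumann series gives
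\[
\Phi(F_\epsilon)=c^{2j+2}\,\sigma_{n+1}\,\epsilon_{i_1}\cdots\epsilon_{i_j}.
\]
These $\binom nj\ge2^{j^2}\ge2N$ targets are orthogonal in $L^2(\mu)$ and have a common norm $\eta\ge C^{-j}$. By Bessel's inequality, their mean squared distance from any $N$-dimensional space is at least $\eta^2/2$. Averaging over the training inputs shows that one of them has $\operatorname{err}(\widehat\Phi)\ge\eta/\sqrt2$.
\end{proof}

\end{document}
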